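# RESOURCE ALLOCATION AMONG PARTIALLY ORDERED SIMULATION STEPS

Claude

*Autonomous unpublished manuscript*

The steps of a simulation often need not be executed in one fixed sequence, so a path can be left incomplete in exponentially many ways. We ask which mixture of incomplete paths estimates an expectation best. Estimators may use exact conditional expectations, but must remain unbiased under every bounded change of measure. Among designs fixed in advance, we prove that no mixture improves on early stopping along a single order. The best order and allocation come from the convex hull of exponentially many points, and can be computed in polynomial time from evaluations of explained variance. Among strictly positive laws on a finite product space, this optimality for all payoffs and costs characterizes the laws that can be simulated along the partial order. If paths of an $m$-step Markov chain may visit any set of dates at unit cost per date, early stopping in a bridge order loses at most a factor $\lceil\log_2(m+1)\rceil$, which is sharp up to a constant. Early stopping in a path-dependent order remains optimal when the decision to execute a step depends on that step's predecessors. It can lose a factor of order $\log m$ when the decision depends on other steps.

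(*Simulation, efficiency: variance reduction. Statistics, design of experiments: nonmonotone missing data. Programming: submodular minimization.*)

## 1. INTRODUCTION

A simulation of a mortgage pool must generate this month's interest rate before this month's prepayments. It need not finish one loan before starting another, or finish this month before generating next month's rate. Its steps are only partially ordered. To save work, we could generate rates alone on some paths, rates and the first hundred loans on others, and rates and the second hundred loans on still others. This paper finds the best way to leave work undone.

Glasserman and Staum (2003) solve this problem for totally ordered steps, where the only way to shorten a path is to stop it. They obtain the number of paths reaching each step from a planar convex hull. They also show that the best way to redistribute the payoff over time is through its martingale differences, their optimal *fictitious cashflows*. We keep their cost model and this freedom to redistribute the payoff, and we let the design choose which steps to execute. Section 2 gives the formulation.

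Later work optimizes truncation along a given sequence of levels, dates, or inputs; see Rhee and Glynn (2015), Cui et al. (2020), Kahalé (2020), and Poiani et al. (2023). Arbitrary patterns of observation appear in the survey designs of Chipperfield and Steel (2009) and the linear estimators of Schaden and Ullmann (2020). Croci et al. (2023) optimize the latter by a semidefinite program with one variable for each pattern, which has exponential size. In §3 we show that, for a simulation, a single chain of patterns is exactly optimal and can be found in polynomial time. To our knowledge, neither fact has been observed before.

The solution recalls the production planning problems of Maxwell and Muckstadt (1985) and Federgruen and Zheng (1992). Glasserman and Staum note this connection and regard the convex hull as a special feature of the totally ordered case. We find that the hull survives if we plot one point for every feasible set of steps, even though a step's contribution to variance now depends on which steps came before it.

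Sections 4 and 5 establish the limits of the result, first when steps are dependent or dates may be skipped, and then when the design reacts to the simulated values. Section 6 gives examples and §7 concludes. Proofs are in Appendix A and algorithms in Appendix B.

## 2. THE PROBLEM WITH PARTIALLY ORDERED STEPS

There are $m$ steps with a partial order $\prec$. Step $j$ costs $c_j>0$ and generates the state

$$S_j=g_j\bigl(U_j,(S_h)_{h\prec j}\bigr),\tag{1}$$

where the inputs $U_1,\dots,U_m$ are independent. All state spaces are standard Borel. We wish to estimate $\mu=\mathbf E[X]$, where $X$ is any function of $S=(S_1,\dots,S_m)$ with variance $\sigma^2\in(0,\infty)$.

A set $A$ of steps is *feasible* if it contains the predecessors of each of its members. Unions and intersections of feasible sets are feasible. Write $S_A=(S_j)_{j\in A}$ and

$$c(A)=\sum_{j\in A}c_j,\qquad P_AY=\mathbf E[Y\mid S_A],\qquad V(A)=\mathbf{Var}[P_AX].$$

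A *design* is a list $A_1,\dots,A_n$ of feasible sets. There are independent copies $S^1,\dots,S^n$ of $S$, and path $i$ generates $S^i_{A_i}$. If $n_j$ paths execute step $j$, the design costs $\sum_jc_jn_j$.

An *order* $\pi$ is a listing of the steps consistent with $\prec$. Let $B_k$ be the set of its first $k$ steps and let $C_k=c(B_k)$. If $j$ is the $k$th step, its variance component is

$$v_j^\pi=V(B_k)-V(B_{k-1})\geqslant0.$$

A design *stops early along* $\pi$ if each $A_i$ is one of the sets $B_k$.

EXAMPLE. Step 1 generates a rate and precedes steps 2 and 3, which generate two loans. The design $\{1,2\},\{1,3\},\{1,3\}$ does not stop early along any order. The design $\{1,2,3\},\{1,3\},\{1\}$ executes each step equally often and stops early along $(1,3,2)$.

Call a square-integrable function of the data a *valid* estimator if it is unbiased for the mean of $X$ whenever the law of $S$ is replaced by a law with a bounded density relative to it. The estimator may be tuned to the true law, but its unbiasedness may not rest on that law. This excludes the constant $\mu$. It also excludes estimators that rely on the known mean of a control variate or on splicing independent parts of different paths. What remains is, in effect, the class of fictitious cashflows.

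**LEMMA 1.** *Suppose that $Y_i=y_i(S_{A_i})$ are square-integrable and*

$$\sum_{i=1}^nY_i=X\quad\text{almost surely}.\tag{2}$$

*Then $\sum_iy_i(S^i_{A_i})$ is valid and has variance $\sum_i\mathbf{Var}[Y_i]$. For every valid estimator there is one of this form with no greater variance.*

Like Glasserman and Staum, we also allow fractional numbers of paths. Each $A_i$ then carries a positive weight, which multiplies its term in (2), in the variance, and in the counts $n_j$. We read $v/0$ as $\infty$ for $v>0$, and $0/0$ as $0$.

Let $W^*$ be the infimum of cost times variance over all designs and valid estimators, so that the least variance at budget $C$ is $W^*/C$. Let $W(\pi)$ be the infimum over designs that stop early along $\pi$. The variance ratio relative to standard simulation is $R=W^*/(C_m\sigma^2)$.

## 3. SOLUTION OF THE DESIGN PROBLEM

The structure (1) enters through the following fact.

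**LEMMA 2.** *For feasible $A$ and $B$, we have $P_BP_A=P_{A\cap B}$ and*

$$V(A)+V(B)\leqslant V(A\cap B)+V(A\cup B).\tag{3}$$

The first identity is the lattice conditional independence that Andersson and Perlman (1991) use to factor likelihoods with nonmonotone missing data. For independent steps, the supermodularity (3) is well known; Blais et al. (2018) use it to test whether a function depends on few variables. Here the lemma lets us sort the work in any design at no loss.

**THEOREM 1.** *Consider any design, with counts $n_j$. For every order $\pi$, every valid estimator has variance at least*

$$\sum_{j=1}^m\frac{v_j^\pi}{n_j}.\tag{4}$$

*Some order $\pi$ lists the steps by nonincreasing $n_j$. Stopping early along this order with the same counts has the same cost, and attains (4) whenever it is finite.*

The estimator attaining (4) is that of Glasserman and Staum. It averages the fictitious cashflows $P_{B_1}X$ and $P_{B_k}X-P_{B_{k-1}}X$, $k\geqslant2$, over the paths that reach them. The rearranged design does not depend on $X$, so it is at least as good for every security in a portfolio at once. For independent steps and equal counts, the lower bound is the variance drop inequality of Madiman and Barron (2007), and our proof uses the Cauchy–Schwarz inequality in the same way.

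It remains to choose the order. Let $V^*$ be the least concave function lying above the point set

$$\mathcal V=\{(c(A),V(A)):A\text{ feasible}\}.$$

Set $H_0=\emptyset$. Until all steps are included, choose $H_l$ among the feasible sets $A\supsetneq H_{l-1}$ to maximize

$$\frac{V(A)-V(H_{l-1})}{c(A)-c(H_{l-1})}.\tag{5}$$

For $j\in H_l\setminus H_{l-1}$, let $u_j^*$ be this maximal slope.

**THEOREM 2.** *The graph of $V^*$ is the polygon through the points $(c(H_l),V(H_l))$. For any order $\pi^*$ having all the $H_l$ as initial segments,*

$$W^*=W(\pi^*)=\Bigl(\sum_{j=1}^mc_j\sqrt{u_j^*}\Bigr)^2,\tag{6}$$

*and counts proportional to $\sqrt{u_j^*}$ are optimal.*

*The same order is optimal with whole numbers of paths, in the following sense. For each $\nu>0$, variance plus $\nu$ times cost is minimized by taking $n_j$ to be the least integer $n\geqslant0$ with $\nu n(n+1)\geqslant u_j^*$.*

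*The sets $H_l$ can be found with a number of arithmetic operations and evaluations of $V$ that is polynomial in $m$.*

The construction (5) is borrowed. It is the decomposition of Sidney (1975) in scheduling and of Fujishige (1980) for submodular functions. What Theorem 2 adds is that it solves the design problem over all patterns and all valid estimators.

Suppose, for instance, that (1) is a linear recursion and $X$ is linear. Then $v_j^\pi$ does not depend on $\pi$, and minimizing variance plus $\nu$ times cost is the relaxed problem of Maxwell and Muckstadt. The optimal estimator is linear, so (6) also solves the continuous allocation problem of Schaden and Ullmann when the groups are the feasible sets and costs are additive.

In practice $V$ must be estimated. Appendix B gives a procedure that learns the order and the counts from complete pilot paths, without computing any conditional expectation.

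**THEOREM 3.** *Suppose that $\kappa=\mathbf E[(X-\mu)^4]/\sigma^4$ is finite and $0<\epsilon\leqslant1/2$. Run Algorithm 2 for*

$$t\geqslant\frac{16\kappa m^2}{R^2\epsilon^4}$$

*rounds of $m+1$ complete paths. It returns an early stopping design of cost at most 1 whose variance (4) has expectation at most $(1+3\epsilon)W^*$.*

With equal costs, $R\geqslant1/m$ by (7) below, so the pilot size is polynomial in $m$, $\kappa$, and $1/\epsilon$. We have not tried to optimize the polynomial.

## 4. DEPENDENT STEPS AND SKIPPED DATES

The design problem makes sense without (1), provided we can sample $S_A$ at cost $c(A)$ for each feasible $A$. Lemma 1 still holds. So does formula (4) for the least variance of a design that stops early along $\pi$, because its proof then involves only nested conditioning. Such a design costs at least $C_k$ times the count of its $k$th step, and no later count is larger. Hence, for any law,

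$$W(\pi)\geqslant C_k\bigl(\sigma^2-V(B_{k-1})\bigr),\qquad k=1,\dots,m.\tag{7}$$

The optimality of early stopping, however, is specific to simulations.

**THEOREM 4.** *Fix $\prec$. Suppose that each $S_j$ takes finitely many values and every combination of values has positive probability. Then $W^*=\min_\pi W(\pi)$ for every $X$ and all positive costs if and only if $S$ has the law of a recursion of the form (1).*

An important case outside (1) is a Markov chain whose transitions can be sampled over intervals of any length, as in the Vasicek and Black–Scholes models. A path may then visit any set of dates. There are no precedence constraints, yet the states are dependent. Chronological order can be worse than optimal by a factor $m$, as when the states are independent and $X$ depends only on $S_m$.

A much better order is available. Form a binary tree by placing a median date at the root and bisecting the dates on each side recursively. A *bridge order* is any order in which each date follows its ancestors in this tree. Proceeding level by level gives essentially the Brownian bridge construction that Caflisch et al. (1997) apply to mortgage-backed securities. Other bridge orders refine some periods before others.

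**THEOREM 5.** *Let $S_1,\dots,S_m$ be a Markov chain, not necessarily time-homogeneous, and suppose that any set $A$ of dates can be sampled at cost $|A|$. For every $X$, some bridge order $\pi$ satisfies*

$$W(\pi)\leqslant\lceil\log_2(m+1)\rceil\,W^*.$$

*For $m=2^L$, there are a finite-state chain and a sum $X=\sum_kX_k$, with $X_k$ a function of $S_k$, such that every order satisfies $W(\pi)\geqslant\frac14(L+3)W^*$.*

The bridge order in the upper bound is the one that Theorem 2 produces for the tree.

## 5. PATH-DEPENDENT DESIGNS

We return to (1). Now each of finitely many paths follows its own rule, which uses the states generated so far on that path either to stop or to select another available step. Cost means expected cost. Lemma 1 continues to hold, with $Y_i$ a function of the data gathered by rule $i$.

A design is *nested* if all paths share one rule for selecting the next step and differ only in when they stop. This is early stopping along a path-dependent order. A rule is *local* if, for every $j$, the event that it executes $j$ is determined by $(S_h)_{h\prec j}$. Abandoning a loan when its own balance becomes small is local. Abandoning it because another loan has defaulted is not.

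**THEOREM 6.** (a) *For every design with local rules, there is a nested design with the same expected number of executions of each step whose least variance is no greater, for every $X$.*

(b) *For every $L\geqslant2$, there is a problem with $m=2^{L+1}-4$ independent steps of unit cost in which some design has cost times variance equal to $L-1$, while every nested design has cost times variance at least $(L-1)^2/1024$.*

The problem in (b) is to estimate an allele frequency in a Wright–Fisher population that doubles in each generation. The efficient design traces a different individual's ancestry on each path.

## 6. EFFECTIVENESS

Attaining (6) requires conditional expectations, just as the optimal fictitious cashflows do for a total order. Theorem 2 shows that they are needed only along one chain of sets. Number the steps along the chosen order, and suppose that the counts are positive. If $P_{B_k}X$ is replaced by a square-integrable approximation $\widetilde M_k(S_{B_k})$ for $k<m$, the estimator remains valid. By Lemma 1 of Glasserman and Staum (2003), its variance exceeds (4) by

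$$\sum_{k=1}^{m-1}\Bigl(\frac1{n_{k+1}}-\frac1{n_k}\Bigr)\mathbf{Var}\bigl[\widetilde M_k-P_{B_k}X\bigr].$$

As in their paper, we do not charge for evaluating these approximations. The following two examples are analytical and use exact conditional expectations.

### 6.1. Pool of Loans

There are $p$ loans and an even number $T$ of dates, and all steps have unit cost. The rate step at each date precedes the next rate step and that date's loan steps. Each loan step precedes the next step of the same loan. Let the states be independent shocks of unit variance, and let $X$ be the sum of the loan shocks plus $p$ times the sum of the rate shocks.

Then $u_j^*$ is $p^2$ for rate steps and 1 for loan steps. Thus $W^*=4T^2p^2$ and $R=4p/(p+1)^2$. If an order finishes each date before starting the next, applying (7) just after date $T/2$ shows that its variance ratio is at least $1/4$. Reordering therefore turns a bounded gain into one proportional to the size of the pool.

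### 6.2. Ranking by Sensitivity Indices

For independent steps, a natural shortcut is to rank them by first-order or total sensitivity indices (Sobol' 2001), or by Shapley values (Owen 2014). All three rankings can lose a factor of order $m^{1/3}$.

Let $q\geqslant2$ be an integer. Take $m=2q^2+2q^3$ independent symmetric signs of unit cost, and set

$$X=\frac1q\prod_{a=1}^{q^2}\xi_a\sum_{b=1}^{q^2}\eta_b+\frac1{q^2}\sum_{d=1}^{q^3}\zeta_d+\frac1{\sqrt q}\prod_{d=1}^{q^3}\zeta'_d.$$

The unnormalized indices are as follows.

| Step | First-order | Shapley | Total |
|---|---|---|---|
| $\eta_b$ | $0$ | $1/(q^4+q^2)$ | $q^{-2}$ |
| $\zeta_d$ | $q^{-4}$ | $q^{-4}$ | $q^{-4}$ |
| $\zeta'_d$ | $0$ | $q^{-4}$ | $q^{-1}$ |

Each ranking puts at least $q^3$ steps before every $\eta_b$. Until some $\eta_b$ is generated, the first term of $X$, which has variance 1, is wholly unexplained. So (7) gives $W(\pi)\geqslant q^3$. Generating the $\xi_a$ and $\eta_b$ first gives two blocks, with costs $2q^2$ and $2q^3$ and variances $1$ and $2/q$. Hence $W^*\leqslant(\sqrt2+2)^2q^2<12q^2$.

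## 7. CONCLUSION

For valid estimators and designs fixed in advance, early stopping along the right order is the best of all ways to leave simulated paths incomplete. A convex hull determines both the order and the allocation, and submodular minimization computes them. When a Markov chain can skip dates at unit cost per visited date, the worst-case loss from using one order is logarithmic. For path-dependent designs there is no loss under local rules. Under general rules the loss can be at least logarithmic, and we have not determined its exact worst-case order.

## APPENDIX A: PROOFS

Throughout, $\|\cdot\|$ applied to a random variable is the $L^2$ norm.

**PROOF OF LEMMA 1.** Identity (2) persists under an absolutely continuous change of law, and the paths are independent. This proves the first assertion.

For the second, we use the projection of Hájek (1968). Let $\hat\mu$ be valid. By independence, $\mathbf E[\hat\mu\mid S^i]$ is a function $y_i$ of the data from path $i$. Let $Y_i$ be the same function evaluated on $S$. The centered conditional expectations are projections of $\hat\mu$ onto orthogonal subspaces, so $\sum_i\mathbf{Var}[Y_i]\leqslant\mathbf{Var}[\hat\mu]$.

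Let $g(S)$ be bounded with mean zero. For small $|\theta|$, validity under the density $1+\theta g$ gives

$$\mathbf E\Bigl[\hat\mu\prod_i\bigl(1+\theta g(S^i)\bigr)\Bigr]=\mu+\theta\,\mathbf E[Xg].$$

Comparing coefficients of $\theta$ yields $\sum_i\mathbf E[Y_ig]=\mathbf E[Xg]$. Thus $\sum_iY_i-X$ is constant, and subtracting this constant from $Y_1$ gives (2). The argument also applies to path-dependent designs.

**PROOF OF LEMMA 2.** By (1), $S_A$ is a function of $S_{A\cap B}$ and $U_{A\setminus B}$. Since $S_B$ is a function of $U_B$, it is independent of $U_{A\setminus B}$. Conditioning a function of $S_A$ on $S_B$ therefore integrates out $U_{A\setminus B}$ and leaves a function of $S_{A\cap B}$. Hence $P_BP_A=P_{A\cap B}$.

It follows that the projections $P_A-P_{A\cap B}$ and $P_B-P_{A\cap B}$ have orthogonal ranges. Both ranges lie in that of $P_{A\cup B}-P_{A\cap B}$. Applying these projections to $X$ gives

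$$[V(A)-V(A\cap B)]+[V(B)-V(A\cap B)]\leqslant V(A\cup B)-V(A\cap B),$$

which is (3).

**PROOF OF THEOREM 1.** Number the steps along $\pi$ and put $D_k=P_{B_k}-P_{B_{k-1}}$, so that $v_k^\pi=\|D_kX\|^2$. Let the $Y_i$ satisfy (2). If $k\notin A_i$, Lemma 2 gives

$$D_kY_i=P_{A_i\cap B_k}Y_i-P_{A_i\cap B_{k-1}}Y_i=0.$$

So $D_kX=\sum_iD_kY_i$ has at most $n_k$ nonzero terms, and the Cauchy–Schwarz inequality gives

$$v_k^\pi\leqslant n_k\sum_i\|D_kY_i\|^2.$$

Divide by $n_k$, sum over $k$, and use $\sum_k\|D_kY_i\|^2=\mathbf{Var}[Y_i]$. This proves (4). The weighted Cauchy–Schwarz inequality covers fractional designs.

If $h\prec j$ then $n_h\geqslant n_j$. Sorting by counts and breaking ties by any fixed order therefore produces an order. Number the steps along it, put $n_{m+1}=0$, and let $n_k-n_{k+1}$ paths execute $B_k$. Set $X_1'=P_{B_1}X$ and $X_k'=D_kX$ for $k\geqslant2$. A path executing $B_k$ contributes $\sum_{h\leqslant k}X_h'/n_h$. If (4) is finite, then $X_h'=0$ whenever $n_h=0$, so these contributions satisfy (2). The $X_h'$ are uncorrelated, and so the variance is (4).

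For later use, let $L_s=\{j:n_j>s\}$. In the sorted order, $\sigma^2-V(L_s)$ is the sum of the $v_j^\pi$ with $n_j\leqslant s$. Therefore

$$\sum_j\frac{v_j^\pi}{n_j}=\int_0^\infty\bigl(\sigma^2-V(L_s)\bigr)\frac{ds}{s^2}.\tag{8}$$

**PROOF OF THEOREM 2.** Let $\lambda_l\geqslant0$ be the maximum in (5). The set $H_{l+1}$ was a candidate at stage $l$, with a slope that is a weighted average of $\lambda_l$ and $\lambda_{l+1}$. Thus $\lambda_{l+1}\leqslant\lambda_l$.

For any feasible $A$, apply (3) to $A\cap H_l$ and $H_{l-1}$, and then use the maximality of $\lambda_l$:

$$\begin{aligned}V(A\cap H_l)-V(A\cap H_{l-1})&\leqslant V\bigl((A\cap H_l)\cup H_{l-1}\bigr)-V(H_{l-1})\\&\leqslant\lambda_l\,c\bigl(A\cap(H_l\setminus H_{l-1})\bigr).\end{aligned}$$

Summing over $l$ gives

$$V(A)\leqslant\sum_{j\in A}c_ju_j^*,\tag{9}$$

with equality for each $A=H_l$. The polygon through the points $(c(H_l),V(H_l))$ is concave and spends its cost on the largest slopes first. By (9), it lies above all of $\mathcal V$, so it is the graph of $V^*$.

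Since $\sigma^2=\sum_jc_ju_j^*$, inequality (9) also gives $\sigma^2-V(L_s)\geqslant\sum_{j:n_j\leqslant s}c_ju_j^*$. By Theorem 1 and (8), every valid estimator for a design with counts $n_j$ has variance at least

$$\sum_j\frac{c_ju_j^*}{n_j}.\tag{10}$$

If $n_j$ is a nondecreasing function of $u_j^*$, each $L_s$ is one of the $H_l$. Early stopping along $\pi^*$ then attains (10).

By the Cauchy–Schwarz inequality, the product of (10) and $\sum_jc_jn_j$ is at least the right side of (6), with equality for $n_j$ proportional to $\sqrt{u_j^*}$. For integer counts, the stated $n_j$ minimizes $u_j^*/n+\nu n$ and is nondecreasing in $u_j^*$. This proves the second assertion. The last assertion is verified after Algorithm 1.

**PROOF OF THEOREM 3.** We use the notation of Algorithm 2. For $y\in\mathcal K$, let $F(y)$ be the variance of early stopping with counts $1/y_j$. Theorem 1 shows that

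$$F(y)=\max_\pi\sum_jv_j^\pi y_j,$$

with the maximum attained by any order along which $y$ is nondecreasing. Thus $F$ is convex, and $v^\pi$ for such an order is a subgradient.

Given $S_{B_k}$, the values $X^{(m)}$ and $X^{(k)}$ are independent and identically distributed. Hence $\frac12\mathbf E[(X^{(m)}-X^{(k)})^2]=\sigma^2-V(B_k)$, and $\hat v^r$ is conditionally unbiased for a subgradient at $y^r$. Each difference $X^{(m)}-X^{(k)}$ has fourth moment at most $16\kappa\sigma^4$. Since $(a-b)^2\leqslant a^2+b^2$ for $a,b\geqslant0$, we obtain $\mathbf E[G_t]\leqslant8m\kappa\sigma^4t$.

The rest is the usual analysis of projected subgradient descent. For $y\in\mathcal K$, projection does not increase distance to $y$, so

$$\langle\hat v^r,y^r-y\rangle\leqslant\frac{|y^r-y|^2-|y^{r+1}-y|^2}{2\eta_r}+\frac{\eta_r}2|\hat v^r|^2.$$

Rounds with $G_r=0$ contribute nothing. The diameter of $\mathcal K$ is at most $d$, the $\eta_r$ are nonincreasing, and $\sum_r|\hat v^r|^2/\sqrt{G_r}\leqslant2\sqrt{G_t}$. The sum over $r$ is therefore at most $d\sqrt{2G_t}$. Taking expectations and using convexity,

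$$\mathbf E[F(\bar y)]\leqslant\min_{\mathcal K}F+\frac{4m\sqrt\kappa\,C_m\sigma^2}{\epsilon\sqrt t}\leqslant\min_{\mathcal K}F+\epsilon W^*.$$

Let $n^*$ be optimal at budget 1. The reciprocals of the counts $(1-\epsilon)n_j^*+\epsilon/C_m$ lie in $\mathcal K$. So $\min_{\mathcal K}F\leqslant W^*/(1-\epsilon)\leqslant(1+2\epsilon)W^*$.

**PROOF OF THEOREM 4.** Theorem 2 proves sufficiency. For necessity, consider the following property: whenever $Z$ is feasible and $j,k$ are distinct minimal elements of its complement, $S_j$ and $S_k$ are independent given $S_Z$.

This property implies (1). Indeed, let $B$ be feasible, omit $k$, and contain all predecessors of $k$. If $B$ has other elements, choose a maximal one among them, say $j$. Then $B\setminus\{j\}$ is feasible, and $j,k$ are minimal in its complement. So $j$ can be dropped from the conditioning in the law of $S_k$ given $S_B$. Repeating this shows that the law depends only on the predecessors of $k$. Sampling these conditional laws along any order gives (1).

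Now suppose that the property fails for $Z,j,k$. Consider functions $f(S_Z,S_j)$ and $g(S_Z,S_k)$ of unit variance with $P_Zf=P_Zg=0$, and choose them to maximize $\rho=\mathbf E[fg]$. Conditional dependence gives $\rho>0$. If $\rho=1$, then $f=g$ at every combination of values. This would make $f$ a function of $S_Z$, and hence zero. So $0<\rho<1$. By maximality, $P_{Z\cup\{j\}}g=\rho f$ and $P_{Z\cup\{k\}}f=\rho g$.

Take $X=f+g$. Then

$$\sigma^2=2+2\rho,\qquad V(Z)=0,\qquad V(Z\cup\{j\})=V(Z\cup\{k\})=(1+\rho)^2.$$

Assign cost $\delta$ to the steps in $Z$, cost 1 to $j$ and $k$, and cost $1/\delta$ to all others. One path contributing $f$ and one contributing $g$ show that $W^*\leqslant4(1+m\delta)$.

Consider any order, and assume by symmetry that $j$ comes before $k$. If a step outside $Z\cup\{j\}$ comes before $k$, apply (7) at the first such step to get $W(\pi)\geqslant(1-\rho^2)/\delta$. Otherwise, the steps before $j$ explain no variance, and those before $k$ explain at most $(1+\rho)^2$. Since $n_j\geqslant n_k$, the variance is at least $(1+\rho)^2/n_j+(1-\rho^2)/n_k$. The cost is at least $n_j+n_k$, so

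$$W(\pi)\geqslant\bigl(1+\rho+\sqrt{1-\rho^2}\bigr)^2>4.$$

For small $\delta$, both lower bounds exceed $4(1+m\delta)$.

**PROOF OF THEOREM 5.** Given the states at any set of dates, the portions of a Markov chain in the gaps between those dates are independent. The law of each portion depends only on the adjacent given states. We can therefore generate the chain by drawing each $S_j$ conditionally on its nearest tree ancestors to the left and right, where these exist. This has the form (1), with $\prec$ the ancestor relation.

The tree has $h=\lceil\log_2(m+1)\rceil$ levels. In any design, add to each $A_i$ all ancestors of its members. The cost grows by at most a factor $h$, every estimator remains available, and the new sets are feasible for the tree. Theorem 2 now gives the upper bound.

For the lower bound, divide the dates into $2^l$ consecutive blocks of equal size, for each $l=0,\dots,L$. Give every block $I$ an independent symmetric sign $\xi_I$, and let $S_k$ list the signs of the $L+1$ blocks containing $k$. This is a Markov chain, since each transition replaces the signs of the blocks that have just ended by fresh ones. Let $X_k$ be the sum of the coordinates of $S_k$, so that $X=\sum_I|I|\xi_I$. Using one path for each date, with $Y_k=X_k$, shows that $W^*\leqslant m^2(L+1)$.

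A set $A$ of $k$ dates meets at most $\min\{k,2^l\}$ blocks of level $l$. Hence

$$V(A)\leqslant\sum_{r=1}^kb_r,\qquad\text{where}\quad b_r=\sum_{l\leqslant L:\,2^l\geqslant r}\frac{m^2}{4^l},$$

and $\sum_{r=1}^mb_r=\sigma^2$. By (8), early stopping along any order with counts $n_1\geqslant\dots\geqslant n_m$ has variance at least $\sum_rb_r/n_r$. We have $b_1\geqslant m^2$, and $b_r\geqslant m^2/4^l$ for $2^{l-1}<r\leqslant2^l$. Thus

$$W(\pi)\geqslant\Bigl(\sum_r\sqrt{b_r}\Bigr)^2\geqslant\frac{m^2(L+2)^2}4\geqslant\frac{L+3}4\,W^*.$$

**PROOF OF THEOREM 6(a).** Apply all the rules to a common realization $S$. Let $E_{ij}$ be the event that rule $i$ executes $j$, and let $N_j=\sum_i\mathbf 1_{E_{ij}}$. Then $N_j$ is known as soon as $j$ is available, and $N_j\leqslant N_h$ for $h\prec j$.

Define a common rule that selects the available step with the largest $N_j$, breaking ties by index. Let $j_1,\dots,j_m$ be the resulting order, and let $\mathcal G_t$ be the information after $t$ steps. The sequence $N_{j_t}$ is predictable and nonincreasing. In the new design, path $i$ continues while $N_{j_t}\geqslant i$. It thus executes $j$ exactly when $N_j\geqslant i$. The expected number of executions of $j$ is $\sum_i\mathbf P[N_j\geqslant i]=\mathbf E[N_j]$, as in the original design.

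Write $\Delta_tY=\mathbf E[Y\mid\mathcal G_t]-\mathbf E[Y\mid\mathcal G_{t-1}]$, and let the $Y_i$ satisfy (2) for the original design. The event that $\{j_1,\dots,j_{t-1}\}=B$ and $j_t=k$ is determined by $S_B$. On this event, $\Delta_tY=(P_{B\cup\{k\}}-P_B)Y$.

Let $A$ be the feasible set obtained by deleting $k$ and its successors from the set of all steps. Off $E_{ik}$, rule $i$ executes only steps in $A$. By locality, $Y_i(1-\mathbf 1_{E_{ik}})$ is a function of $S_A$, so Lemma 2 shows that $P_{B\cup\{k\}}-P_B$ annihilates it. Since $E_{ik}$ is determined by $S_B$, we conclude that $\Delta_tY_i=0$ unless rule $i$ executes $j_t$. Thus $(\Delta_tX)^2\leqslant N_{j_t}\sum_i(\Delta_tY_i)^2$, and

$$\sum_i\mathbf{Var}[Y_i]\geqslant\sum_t\mathbf E\Bigl[\frac{(\Delta_tX)^2}{N_{j_t}}\Bigr].\tag{11}$$

In particular, $\Delta_tX=0$ where $N_{j_t}=0$.

Set $X_1'=\mathbf E[X\mid\mathcal G_1]$ and $X_t'=\Delta_tX$ for $t\geqslant2$. Let new path $i$ contribute the sum of $X_t'/N_{j_t}$ over those $t$ with $N_{j_t}\geqslant i$. These contributions satisfy (2). Because $N_{j_1}$ is constant and martingale differences are orthogonal, their variances sum to the right side of (11).

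**PROOF OF THEOREM 6(b).** Layer $l=1,\dots,L$ has $2^l$ nodes. The two nodes of layer 1 have labels $+1$ and $-1$. Each node in a layer $l\geqslant2$ is a step, whose state is an independent uniform pointer to a node of layer $l-1$. There are no precedence constraints. A node inherits the label of the node to which it points. Let $x_l$ be the average label in layer $l$, and take $X=x_L$. Since $x_1=0$ and $\mathbf E[x_l^2]\leqslant\mathbf E[x_{l-1}^2]+2^{-l}$, we have $\mathbf E[x_l^2]\leqslant1/2$ for all $l$.

Assign one path to each node of layer $L$. It follows $L-1$ pointers and contributes $2^{-L}$ times the label it finds. The cost is $(L-1)2^L$ and the variance is $2^{-L}$.

For the lower bound, we first show that if $2\leqslant l\leqslant L$ and a rule executes $K$ steps and gathers data $\mathcal D$, then

$$\mathbf E[K]\leqslant2^{l-3}\quad\text{implies}\quad\mathbf E\bigl[\mathbf{Var}[X\mid\mathcal D]\bigr]\geqslant2^{-l-5}.\tag{12}$$

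Given $\mathcal D$, the unexecuted pointers remain independent and uniform. Suppose that $K\leqslant2^{l-1}$. Write $X=\sum_aw_az_a$, where $a$ ranges over layer $l$, $z_a$ is the label of $a$, and $w_a$ is the fraction of layer $L$ descended from $a$. The weights depend only on pointers in layers above $l$. Given $\mathcal D$, they are independent of the pointers in layers up to $l$.

Follow the ancestry of a uniformly chosen node of layer $L$. Its position in each layer is uniform until it meets an executed node. The probability that it meets one before reaching layer $l$ is at most $K2^{-l}\leqslant1/2$. Hence $\mathbf E[w_a\mid\mathcal D]\geqslant2^{-l-1}$ for every $a$.

At least $2^{l-1}$ nodes of layer $l$ are unexecuted. Given $\mathcal D$ and the pointers in layers below $l$, their labels are independent with variance $1-x_{l-1}^2$. Consequently, on $\{K\leqslant2^{l-1}\}$,

$$\mathbf{Var}[X\mid\mathcal D]\geqslant\mathbf{Var}\Bigl[\sum_a\mathbf E[w_a\mid\mathcal D]\,z_a\Bigm|\mathcal D\Bigr]\geqslant2^{-l-3}\,\mathbf E[1-x_{l-1}^2\mid\mathcal D].$$

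Markov's inequality gives $\mathbf P[K>2^{l-1}]\leqslant1/4$. Together with $\mathbf E[1-x_{l-1}^2]\geqslant1/2$, this proves (12).

Now take any nested design, with common filtration $\mathcal G_t$ and stopping times $\tau_i$. Put $N_t=\#\{i:\tau_i\geqslant t\}$, which is predictable and nonincreasing. Since $\Delta_tY_i=0$ on $\{\tau_i<t\}$, the bound (11) holds with $N_t$ in the denominator. For $s>0$, define the stopping time $\tau(s)=\#\{t:N_t>s\}$, and let

$$b(s)=\mathbf E[\tau(s)],\qquad r(s)=\mathbf E\bigl[\mathbf{Var}[X\mid\mathcal G_{\tau(s)}]\bigr]=\mathbf E\Bigl[\sum_{t:N_t\leqslant s}(\Delta_tX)^2\Bigr].$$

The cost is $\int_0^\infty b(s)\,ds$, and the variance is at least $\int_0^\infty r(s)s^{-2}\,ds$.

Let $s_l=\inf\{s>0:b(s)\leqslant2^{l-3}\}$. The function $b$ is nonincreasing, and a sum of distinct powers of 2 is less than twice its largest term. Using (12), we get

$$b(s)\geqslant\sum_{l=2}^L2^{l-4}\,\mathbf 1\{s<s_l\},\qquad r(s)\geqslant\sum_{l=2}^L2^{-l-6}\,\mathbf 1\{s>s_l\}.$$

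By the Cauchy–Schwarz inequality, cost times variance is therefore at least

$$\Bigl(\sum_{l=2}^L2^{l-4}s_l\Bigr)\Bigl(\sum_{l=2}^L\frac{2^{-l-6}}{s_l}\Bigr)\geqslant\frac{(L-1)^2}{1024}.$$

## APPENDIX B: ALGORITHMS

**Algorithm 1 (convex hull).**

*Step 1.* Set $A=\emptyset$.

*Step 2.* Let $B$ be the set of all steps.

- (a) Set $\lambda=(V(B)-V(A))/(c(B)-c(A))$.
- (b) Find a feasible $B'$ with $A\subseteq B'\subseteq B$ that maximizes $V-\lambda c$.
- (c) If $V(B')-\lambda c(B')>V(A)-\lambda c(A)$, replace $B$ by $B'$ and return to (a).

*Step 3.* Output $B$ as the next $H_l$, and set $u_j^*=\lambda$ on $B\setminus A$. Replace $A$ by $B$, and return to Step 2 if any steps remain.

To check correctness, we show that whenever (b) begins, every feasible $E\supseteq A$ satisfies

$$V(E\cup B)-V(B)\leqslant\lambda\,c(E\setminus B).\tag{13}$$

This is trivial when $B$ contains all steps. Given (13), inequality (3) yields $V(E)-V(E\cap B)\leqslant\lambda c(E\setminus B)$. So $B'$ maximizes $V-\lambda c$ over all feasible supersets of $A$. If (c) replaces $B$, this maximality gives (13) for $B'$, and it remains true for the new, larger $\lambda$. If (c) does not replace $B$, no feasible superset of $A$ has slope above $\lambda$, so $B$ solves (5).

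Each replacement strictly shrinks $B$, so (b) is executed at most $m^2$ times. It minimizes a submodular function over the sets closed under a given partial order. Schrijver (2000) solves this problem with a polynomial number of arithmetic operations and function evaluations.

**Algorithm 2 (pilot runs).** This is stochastic subgradient descent on a Lovász extension; compare Hazan and Kale (2012). The squared differences are the usual estimators of total sensitivity indices (Sobol' 2001). Let $d=\sqrt m\,C_m/\epsilon$, and define the compact convex set

$$\mathcal K=\Bigl\{y\in(0,C_m/\epsilon]^m:\ \sum_j\frac{c_j}{y_j}\leqslant1,\ \ y_h\leqslant y_j\text{ for }h\prec j\Bigr\}.$$

*Step 1.* Set $y^1=(C_m,\dots,C_m)$ and $G_0=0$.

*Step 2.* For $r=1,\dots,t$:

- (a) Choose an order along which $y^r$ is nondecreasing.
- (b) Draw fresh independent input vectors $U$ and $U'$. For $k=0,\dots,m$, let $X^{(k)}$ be the payoff obtained by using $U$ on $B_k$ and $U'$ elsewhere.
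- (c) For the $k$th step $j$, set $\hat v_j^r=\frac12\bigl[(X^{(m)}-X^{(k-1)})^2-(X^{(m)}-X^{(k)})^2\bigr]$.
- (d) Set $G_r=G_{r-1}+|\hat v^r|^2$. If $G_r=0$, keep $y^{r+1}=y^r$. Otherwise let $\eta_r=d/\sqrt{2G_r}$, and let $y^{r+1}$ be the Euclidean projection of $y^r-\eta_r\hat v^r$ onto $\mathcal K$.

*Step 3.* Let $\bar y$ be the average of $y^1,\dots,y^t$. Output the counts $n_j=1/\bar y_j$ and an order along which they are nonincreasing.
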